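\documentclass[12pt]{article}

\usepackage[margin = 1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{booktabs}
\usepackage{bm}

\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\E}{\mathbb E}
\newcommand{\Reals}{\mathbb R}
\newcommand{\Gam}{\operatorname{Gam}}
\newcommand{\Dirichlet}{\operatorname{Dirichlet}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\Pit}{\widetilde{\Pi}}
\newcommand{\sC}{\mathcal C}
\newcommand{\sZ}{\mathcal Z}
\newcommand{\Tree}{\mathcal T}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\usepackage[colorlinks, citecolor = blue]{hyperref}

\begin{document}

\title{When Does the Quasi-Posterior With\\ Unknown Dispersion Exist?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

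\begin{abstract}
  A quasi-likelihood carries no information about its dispersion parameter
  $\phi$. \citet{linero} therefore refreshes $\phi$ from the Pearson residuals
  inside a Gibbs sampler, and takes the stationary distribution of the chain as
  the quasi-posterior. This distribution is known to exist when the parameters
  are confined to a compact set. We show that otherwise it often does not. With
  continuous outcomes and a nonparametric prior, the Bayesian bootstrap update
  sends $\phi$ to zero at an explicit exponential rate. The backfitting sampler
  for Bayesian additive regression trees likewise has no stationary
  distribution. With a flat prior, the quasi-Poisson and quasi-binomial samplers
  send $\phi$ to infinity on every nondegenerate dataset. For the variance
  function $\mu^\kappa$ there is a phase transition: the quasi-posterior exists
  if and only if $\kappa$ exceeds a critical power, which we determine. This
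  power depends on the number of regression coefficients alone, and not on the
  sample size, design, weights, or outcomes. A single rare category can bring on
  the divergence in polynomial time. A proper prior together with a small offset
  in the update always restores existence.
\end{abstract}

\section{Introduction}

We study a posterior distribution that is defined by an algorithm. Given a
mean-variance relation and a dispersion parameter $\phi$, the quasi-likelihood of
\citet{wedderburn} can be combined with a prior to give a quasi-posterior for the
regression function. To handle unknown $\phi$, \citet{linero} alternates draws
from this distribution with draws of $\phi$ based on the Pearson residuals, using
either a pseudo-likelihood posterior (PLP) or, as the preferred option, Bayesian
bootstrap quasi-likelihood (BBQ). The two steps are generally not the
conditionals of any joint distribution. The object used for inference is the
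stationary distribution of the chain, and it has no other definition.

\citet{linero} proves that this distribution exists, and satisfies a
Bernstein-von Mises theorem, for the PLP update in parametric models when both
the coefficients and $\phi$ are truncated to compact sets. The truncation is
presented as a technical convenience and is not part of the proposed methods.
This paper asks whether the quasi-posterior exists without it. Our contributions
are as follows:

\begin{enumerate}
\item For priors flexible enough to interpolate the data, including Gaussian
  processes and Bayesian additive regression trees (BART), we show that the BBQ
  quasi-posterior does not exist when the outcomes are continuous. The dispersion
  collapses to zero. We prove non-existence for the ideal sampler and for
  Bayesian backfitting, and show that adding any positive constant to the update
  makes the ideal sampler uniformly ergodic.
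\item For flat priors we classify both updates completely, across the
  quasi-binomial, quasi-Poisson, quasi-power, and quasi-gamma models. With $P$
  coefficients and variance function $\mu^\kappa$, the chain is transient for
  $\kappa < \kappa_P$, null recurrent for $\kappa = \kappa_P$, and geometrically
  ergodic for $\kappa > \kappa_P$. The critical powers are universal constants:
  $\kappa_1 \approx 1.31$, $\kappa_2 \approx 1.59$, and $2 - \kappa_P$ is
  asymptotically about $5.18/P^2$.
\item We show that the failure can occur within a run of ordinary length. In a
  two-group quasi-Poisson model with $N$ observations and true dispersion
  $\phi_*$, a small group containing $s$ events makes the chain explode after
  $N^{s/\phi_* + o(1)}$ iterations.
\end{enumerate}

\subsection{Notation and Literature Review}

The data consist of outcomes $\bY = (Y_1, \ldots, Y_N)^\top$, covariates $X_i$
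forming the rows of $\bX$, and weights $\omega_i > 0$. The working model has
means $\mu_i = g^{-1}(r_i)$ and variances $\phi \, V(\mu_i) / \omega_i$, where
the link $g$ and the variance function $V$ are known. We identify the regression
function with its values $r = (r_1, \ldots, r_N)$ at the design points, and write
$\Pi$ for its prior. Half the quasi-deviance and the Pearson statistic are
\begin{align*}
  L(r) = \sum_i \omega_i \int_{\mu_i}^{Y_i} \frac{Y_i - t}{V(t)} \ dt
  \qquad \text{and} \qquad
  S(r) = \sum_i Z_i^2, \quad Z_i^2 = \frac{\omega_i (Y_i - \mu_i)^2}{V(\mu_i)}.
\end{align*}
We assume throughout that $L$ is finite. For fixed $\phi$, the quasi-posterior is
\begin{align*}
  \Pit(dr \mid \phi) = \frac{e^{-L(r)/\phi} \, \Pi(dr)}{\sZ(\phi)}
  \qquad \text{where} \qquad
  \sZ(\phi) = \int e^{-L(r)/\phi} \, \Pi(dr).
\end{align*}

\citet{agnoletto} develop large-sample theory for $\Pit(\cdot \mid \phi)$ and
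recommend plugging in a moment estimate of $\phi$, so that no feedback between
$r$ and $\phi$ arises; see \citet{hadjamar} for recent work on variable
selection with quasi-posteriors. The closest result to ours is Theorem 1 of
\citet{linero}, described above. We know of no earlier analysis of the
untruncated chain.

It is well known that proper conditionals do not guarantee a stationary
distribution. \citet{hobert96,hobert98} study conditionals that derive from a
common, possibly improper, joint density, and there positive recurrence amounts
to integrability of that density. In our setting there is no density to
integrate. Incompatible samplers also arise in iterative imputation \citep{liu},
and \citet{papas} show how the relative tails of two parts of a hierarchical
model govern the stability of a compatible sampler. Our proofs use the drift
methods of \citet{lamperti60,lamperti63} and \citet{meyn}. The new steps are to
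find scales on which $\phi$ behaves like a random walk, and to compute the drift
of that walk.

\subsection{Outline}

Section~\ref{sec:sampler} defines the samplers and explains informally why they
can fail. Section~\ref{sec:theory} states the main results,
Section~\ref{sec:illustrations} applies them, and Section~\ref{sec:discussion}
discusses their scope. Formal conditions and all proofs are in the appendix.

\section{The Two-Step Sampler}
\label{sec:sampler}

Fix $a, b \ge 0$. From the current value $\phi$, the \emph{two-step sampler}
draws $r \sim \Pit(\cdot \mid \phi)$ and then draws $\phi'$ by one of the rules
\begin{align*}
  \text{PLP:} \quad & \phi' = \frac{2b + S(r)}{2G},
  && G \sim \Gam(a + N/2, 1), \\
  \text{BBQ:} \quad & \phi' = \frac{2b}{N} + \sum_i p_i \, Z_i^2,
  && p \sim \Dirichlet(1, \ldots, 1).
\end{align*}
The BBQ update of \citet{linero} has $b = 0$; we include the offset in order to
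study it as a repair. The successive dispersions $\phi_0, \phi_1, \ldots$ form a
Markov chain on $(0,\infty)$, with kernel denoted by $K$. The pair $(r, \phi)$
has a stationary distribution exactly when $K$ has one, say $\nu$. In that case
we say that \emph{the quasi-posterior exists}, and its marginal for $r$ is
$\int \Pit(\cdot \mid \phi) \, \nu(d\phi)$.

The chain can escape in either direction. Suppose first that $\phi$ is tiny and
that the prior can interpolate the data. Then each $Z_i^2$ is close in
distribution to $\phi$ times a $\chi^2_1$ variable, so BBQ multiplies $\phi$ by a
random factor with mean one. Products of such factors tend to zero.

Suppose instead that $\phi$ is huge and the prior is flat. The first step then
produces an $r$ whose \emph{deviance} is at most of order $\phi$, but the second
step responds to its \emph{Pearson statistic}. The two agree near a good fit and
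separate far from it. For $V(\mu) = \mu^\kappa$ with $1 < \kappa < 2$, they grow
like $\mu^{1-\kappa}$ and $\mu^{-\kappa}$ as $\mu \to 0$. One iteration therefore
raises $\phi$ to a random power, and $\log \log \phi$ is approximately a random
walk.

\section{Theoretical Properties}
\label{sec:theory}

In this section the data are fixed, and ``almost surely'' refers to the
randomness of the sampler.

\subsection{Nonparametric Priors}

We begin with a simple sufficient condition for existence.

\begin{proposition}
  \label{prop:proper}
  If $\Pi$ is proper and $2b + \inf S > 0$, where the infimum is over the support
  of $\Pi$, then the PLP and BBQ chains are uniformly ergodic.
\end{proposition}

For a nonparametric prior we typically have $\inf S = 0$, so this does not cover
the original BBQ update. To describe what happens instead, define
\begin{align*}
  \gamma_N = -\E \log \sum_{i=1}^N p_i \, \zeta_i^2,
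\end{align*}
where the $\zeta_i$'s are standard normal, independent of each other and of $p$.
Jensen's inequality gives $\gamma_N > 0$. Condition I below says that the model
is smooth and that no outcome lies on the boundary of the range of the mean.

\begin{theorem}
  \label{thm:collapse}
  Suppose that $\Pi$ is proper and that its absolutely continuous part has an
  almost everywhere positive density on $\Reals^N$. For Lebesgue-almost every
  $\bY$ satisfying Condition I, the BBQ chain with $b = 0$ satisfies
  \begin{align*}
    t^{-1} \log \phi_t \to -\gamma_N \qquad \text{almost surely}
  \end{align*}
  from every starting point. In particular, the quasi-posterior does not exist.
  If $\Pi$ has a continuous positive density, this holds for every $\bY$
  satisfying Condition I.
\end{theorem}

The theorem covers any Gaussian process whose covariance matrix at the design
points is nonsingular. It covers BART with normal or log-gamma leaves and
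arbitrary proper hyperpriors, provided that some tree with positive prior
probability puts the design points in separate leaves. It does not matter how
small that probability is.

BART is fit in practice by Bayesian backfitting \citep{chipman}, which does not
draw exactly from $\Pit(\cdot \mid \phi)$. Changing one step of an incompatible
sampler can change its stationary behavior, so this case needs its own argument.
Condition T describes backfitting with fixed hyperparameters.

\begin{theorem}
  \label{thm:backfit}
  Under Conditions I and T, Bayesian backfitting with the BBQ update and $b = 0$
  has no stationary distribution. From every starting point, $t^{-1} \log \phi_t
  \to -\gamma_N$ with positive probability.
\end{theorem}

\begin{remark}
  The collapse resembles the familiar effect of a prior proportional to $1/\phi$
  on a variance component \citep{hobert96}. Here it occurs with a proper prior on
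  $r$, and the analyst never writes down a prior for $\phi$.
\end{remark}

\subsection{Flat and Vague Priors}

Now let $r = \bX \beta$, with a flat prior on $\beta \in \Reals^P$. Condition U
asks that the model contain an intercept, that $\Pit(\cdot \mid \phi)$ be proper,
and that the model not fit the data exactly. Zero outcomes are allowed whenever
the deviance is finite. For the quasi-power model $V(\mu) = \mu^\kappa$ with log
link, only $1 \le \kappa \le 2$ is relevant. Outside this range $L$ stays bounded
as the intercept tends to one of $\pm\infty$, so that $\Pit(\cdot \mid \phi)$ is
itself improper. Define
\begin{align}
  \label{eq:lambda}
  \lambda(\kappa, P) = \log \frac{\kappa}{\kappa - 1}
  - \int_0^1 \big[\min\{2v, \ 1 - (2 - \kappa)(1 - v)\}\big]^P \ \frac{dv}{v}.
\end{align}

\begin{theorem}
  \label{thm:flat}
  The function $\lambda(\cdot, P)$ is strictly decreasing and has a unique zero
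  $\kappa_P \in (1,2)$. The sequence $\kappa_P$ is strictly increasing, with
  $P^2 (2 - \kappa_P) \to (\log 2 - 1/2)^{-1}$. Under Condition U, the following
  hold for both updates, all $a, b \ge 0$, and every starting point.
  \begin{enumerate}
  \item[(i)] For the quasi-binomial and quasi-Poisson $(\kappa = 1)$ models,
    almost surely $\phi_{t+1} \ge \exp(\sqrt{\phi_t})$ for all large $t$, and
    $\phi_t \to \infty$.
  \item[(ii)] If $1 < \kappa < \kappa_P$, then $t^{-1} \log \log \phi_t \to
    \lambda(\kappa, P) > 0$ almost surely.
  \item[(iii)] If $\kappa = \kappa_P$, the chain is Harris recurrent but has no
    stationary distribution.
  \item[(iv)] If $\kappa_P < \kappa < 2$, the chain is geometrically ergodic.
  \item[(v)] For the quasi-gamma model $(\kappa = 2)$, the chain is uniformly
    ergodic.
  \end{enumerate}
  Thus the quasi-power posterior exists if and only if $\kappa > \kappa_P$.
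\end{theorem}

It is surprising that the design plays no role. For large $\phi$, the vector
$\beta / \log \phi$ is nearly uniform on a polytope whose shape depends on all of
$\bX$. However, the update of $\phi$ is driven only by the two extreme values of
the linear predictor. Because of the intercept, these are distributed like the
minimum and maximum of $P$ independent uniform variables, whatever the design.

Replacing the flat prior by a vague proper one restores existence, by
Proposition~\ref{prop:proper}. The next result shows that the answer is then
determined by how vague the prior is. It applies, for example, to normal priors
with growing variance and to uniform priors on growing balls.

\begin{corollary}
  \label{cor:vague}
  In cases (i)--(iii) of Theorem~\ref{thm:flat}, replace the flat prior by proper
  priors with densities proportional to $w_k(\beta)$, where $0 \le w_k \le 1$ and
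  $w_k \to 1$ pointwise. Under the resulting quasi-posteriors, $\phi \to \infty$
  and $\|\beta\| \to \infty$ in probability as $k \to \infty$.
\end{corollary}

\begin{remark}
  The extended quasi-posterior, which \citet{linero} advises against because it
  estimates $\phi$ inconsistently, does not have this problem. It uses $2L$ in
  place of $S$ in the PLP update, and its marginal for $\beta$ is proportional to
  $(b + L)^{-a - N/2}$. Under Condition U this is integrable whenever $a + N/2 >
  P$, by \eqref{eq:coercive} below. The switch from the deviance to the Pearson
  statistic thus brings both consistency and instability.
\end{remark}

\section{Illustrations}
\label{sec:illustrations}

\subsection{Critical Powers}

Table~\ref{tab:kappa} gives some roots of \eqref{eq:lambda}. The value $\kappa =
3/2$ is of particular interest, as it is close to the estimates for medical
expenditure data reported by \citet{linero}. Direct integration gives
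\begin{align*}
  \lambda(3/2, 1) = \tfrac12 \log 3 - 1 < 0
  \qquad \text{and} \qquad
  \lambda(3/2, 2) = \tfrac34 \log 3 - \tfrac23 > 0.
\end{align*}
With this variance function and a flat prior, the quasi-posterior exists for the
intercept-only model and ceases to exist once any covariate is added.

\begin{table}[h]
  \centering
  \begin{tabular}{lrrrrr}
    \toprule
    $P$        & 1    & 2    & 3    & 5    & 10   \\
    \midrule
    $\kappa_P$ & 1.31 & 1.59 & 1.73 & 1.87 & 1.96 \\
    \bottomrule
  \end{tabular}
  \caption{Critical powers to two decimal places. The count $P$ includes the
    intercept.}
  \label{tab:kappa}
\end{table}

\subsection{A Rare Category}

The first experiment in Section 5.1 of \citet{linero} uses a quasi-Poisson model
with a flat prior. Its ideal sampler is transient by Theorem~\ref{thm:flat}, yet
the reported output agrees closely with normal theory. There is no contradiction,
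since a transient chain can stay near the truth for a very long time. We now show
that it need not.

Condition R describes a two-group quasi-Poisson model with a flat prior. One
group is fixed and has outcomes summing to $s > 0$. The other grows with $N$ and
has limiting variance-to-mean ratio $\phi_*$, so the classical moment estimator
of the dispersion converges to $\phi_*$.

\begin{theorem}
  \label{thm:rare}
  Under Condition R, run either update from a fixed starting point, and let
  $\tau_N = \min\{t : \phi_t > N\}$. As $N \to \infty$,
  \begin{align*}
    \frac{\log \tau_N}{\log N} \to \frac{s}{\phi_*} \qquad \text{in probability},
  \end{align*}
  and with probability tending to one, $\phi_{t+1} \ge \exp(\sqrt{\phi_t})$ for
  all $t \ge \tau_N$.
\end{theorem}

With one event in the rare group and $\phi_* = 2$, the sampler survives for
$N^{1/2 + o(1)}$ iterations. Since $\phi$ is shared, the explosion also ruins the
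inference for the large group.

\section{Discussion}
\label{sec:discussion}

The existence theorem of \citet{linero} depends on its compactness assumption in
an essential way. In practice we suggest either imposing the truncation, or using
a proper prior that is not too diffuse together with $b > 0$. The offset changes
each BBQ draw by only $2b/N$, and Proposition~\ref{prop:proper} then guarantees
existence for the ideal sampler.

Our results have three limitations. First, Theorems~\ref{thm:collapse} and
\ref{thm:backfit} do not bound the time at which the collapse begins. We expect
it to be extremely long for default BART priors, so these theorems concern the
definition of the target rather than the quality of a typical run. Second,
Condition I excludes zero counts, which may keep $\phi$ away from zero. Third, we
treat scalar outcomes with a known variance function. When $\kappa$ is updated
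along with $\phi$, the random walk behind Theorem~\ref{thm:flat} is modulated by
$\kappa$, and we have not determined its drift.

\begin{thebibliography}{99}

\bibitem[Agnoletto et al.(2023)]{agnoletto}
Agnoletto, D., Rigon, T., and Dunson, D. B. (2023). Bayesian inference for
generalized linear models via quasi-posteriors. arXiv:2311.00820.

\bibitem[Chipman et al.(2010)]{chipman}
Chipman, H. A., George, E. I., and McCulloch, R. E. (2010). BART: Bayesian
additive regression trees. \emph{Annals of Applied Statistics}, 4:266--298.

\bibitem[Chow(1960)]{chow}
Chow, Y. S. (1960). A martingale inequality and the law of large numbers.
\emph{Proceedings of the American Mathematical Society}, 11:107--111.

\bibitem[Hadj-Amar and Jewson(2026)]{hadjamar}
Hadj-Amar, B. and Jewson, J. (2026). Bayesian variable selection with the
quasi-posterior. arXiv:2601.12767.

\bibitem[Hobert and Casella(1996)]{hobert96}
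Hobert, J. P. and Casella, G. (1996). The effect of improper priors on Gibbs
sampling in hierarchical linear mixed models. \emph{Journal of the American
Statistical Association}, 91:1461--1473.

\bibitem[Hobert and Casella(1998)]{hobert98}
Hobert, J. P. and Casella, G. (1998). Functional compatibility, Markov chains,
and Gibbs sampling with improper posteriors. \emph{Journal of Computational and
Graphical Statistics}, 7:42--60.

\bibitem[Lamperti(1960)]{lamperti60}
Lamperti, J. (1960). Criteria for the recurrence or transience of stochastic
process I. \emph{Journal of Mathematical Analysis and Applications}, 1:314--330.

\bibitem[Lamperti(1963)]{lamperti63}
Lamperti, J. (1963). Criteria for stochastic processes II: Passage-time moments.
\emph{Journal of Mathematical Analysis and Applications}, 7:127--145.

\bibitem[Linero(2024)]{linero}
Linero, A. R. (2024). Bayesian nonparametric quasi likelihood. arXiv:2405.20601.

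\bibitem[Liu et al.(2014)]{liu}
Liu, J., Gelman, A., Hill, J., Su, Y.-S., and Kropko, J. (2014). On the
stationary distribution of iterative imputations. \emph{Biometrika},
101:155--173.

\bibitem[Meyn and Tweedie(2009)]{meyn}
Meyn, S. P. and Tweedie, R. L. (2009). \emph{Markov Chains and Stochastic
Stability}, 2nd edition. Cambridge University Press.

\bibitem[Papaspiliopoulos and Roberts(2008)]{papas}
Papaspiliopoulos, O. and Roberts, G. O. (2008). Stability of the Gibbs sampler
for Bayesian hierarchical models. \emph{Annals of Statistics}, 36:95--117.

\bibitem[Rudin(1987)]{rudin}
Rudin, W. (1987). \emph{Real and Complex Analysis}, 3rd edition. McGraw-Hill.

\bibitem[Wedderburn(1974)]{wedderburn}
Wedderburn, R. W. M. (1974). Quasi-likelihood functions, generalized linear
models, and the Gauss--Newton method. \emph{Biometrika}, 61:439--447.

\end{thebibliography}

\appendix

\section{Assumptions}

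\paragraph{Condition I}
The link $g$ is a $C^1$ diffeomorphism from an open interval onto $\Reals$, the
function $V$ is continuous and positive on this interval, and every $Y_i$ lies in
it. We write $r^* = (g(Y_1), \ldots, g(Y_N))$.

\paragraph{Condition T}
The vector $r$ is a sum of $T \ge 2$ a priori independent regression trees. The
tree prior has finite support, which contains a \emph{separating} tree, meaning
one that puts $X_1, \ldots, X_N$ in distinct leaves. The leaf values are iid with
a continuous positive density. A sweep updates each tree in turn by a
Metropolis-Hastings step with its leaves integrated out, followed by a draw of
its leaves from their full conditional; it then updates $\phi$. The proposal
matrix $Q$ on the support of the tree prior is irreducible and aperiodic, and
$Q(\Tree, \Tree') > 0$ implies $Q(\Tree', \Tree) > 0$.

\paragraph{Condition U}
The model is either quasi-binomial, with logit link, $V(\mu) = \mu(1-\mu)$ and
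$Y_i \in [0,1]$, or quasi-power, with log link, $1 \le \kappa \le 2$ and $Y_i \ge
0$ (with $Y_i > 0$ if $\kappa = 2$). We have $r = \bX\beta$ with a flat prior on
$\beta \in \Reals^P$, and the column space of $\bX$ contains $(1, \ldots,
1)^\top$. Finally, $\sZ(1) < \infty$ and $\inf_\beta S > 0$.

\paragraph{Condition R}
The model is quasi-Poisson with unit weights and two groups, with a flat prior on
the two log means. The first group consists of $n$ fixed nonnegative outcomes
with sum $s > 0$. The second consists of $N - n$ nonnegative outcomes whose
sample mean tends to $\mu_* > 0$, whose sample variance tends to $\phi_* \mu_* >
0$, and whose maximum is $O(N^{1/4})$.

\section{Theoretical Results}

Below, $c$ and $C$ are positive constants that may change from line to line. They
do not depend on $\phi$ or $t$.

\subsection{Preliminaries}

A set $D$ is \emph{small} if there are $j \ge 1$ and a nonzero measure that lies
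below $K^j(\phi, \cdot)$ for all $\phi \in D$. We use three facts about
irreducible aperiodic chains from \citet{meyn}. If the whole space is small, the
chain is uniformly ergodic (Theorem 16.0.2). If $KW \le (1 - c) W + C \, 1_D$ for
a finite function $W \ge 1$ and a small set $D$, it is geometrically ergodic
(Theorem 15.0.1). If some small set is reached almost surely from every state, it
is Harris recurrent (Proposition 9.1.7). We also note that if $\phi_t \to 0$ or
$\phi_t \to \infty$ with positive probability from every state, then there is no
stationary distribution, because a stationary sequence is tight.

Both updates satisfy
\begin{align}
  \label{eq:xi}
  |\log \phi' - \log\{2b + S(r)\}| \le \xi,
\end{align}
where $\xi = |\log 2G|$ for PLP and $\xi = -\log \min_i p_i$ for BBQ. The
variable $\xi$ is independent of $(\phi, r)$ and has finite moments of all
orders.

The measures $\Pit(\cdot \mid \phi)$ are mutually equivalent, and hence so are
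the measures $K(\phi, \cdot)$. The chain is therefore irreducible and aperiodic,
and any stationary distribution is equivalent to $K(1, \cdot)$. Since $L \ge 0$,
\begin{align}
  \label{eq:minor}
  K(\phi, \cdot) \ge \frac{\sZ(u)}{\sZ(v)} \, K(u, \cdot)
  \qquad \text{for } 0 < u \le \phi \le v.
\end{align}
For a proper prior we may take $v = \infty$ and $\sZ(\infty) = 1$.

\begin{proof}[Proof of Proposition~\ref{prop:proper}]
  By \eqref{eq:xi} there is a $u > 0$ with $K(\phi, [u, \infty)) \ge 1/2$ for all
  $\phi$. By \eqref{eq:minor}, $K^2(\phi, \cdot) \ge \sZ(u) K(u, \cdot) / 2$, so
  the whole space is small.
\end{proof}

The next lemma is a version of the standard drift argument for transience that
allows for rare exceptional steps.

\begin{lemma}
  \label{lem:escape}
  Let the real process $x_t$ and the events $E_t$ be adapted to a filtration
  $\mathcal F_t$, with $x_0 = x > 0$ nonrandom, and put $\Delta_t = (x_t -
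  x_{t-1}) 1_{E_t^c}$. Fix $\delta > 0$. Let $A_t$ be the event that none of
  $E_1, \ldots, E_t$ occurs and that $x_j \ge x/2 + \delta j$ for all $j \le t$.
  Suppose that, on $A_t$,
  \begin{align*}
    \Pr(E_{t+1} \mid \mathcal F_t) \le C e^{-x_t}, \qquad
    \E(\Delta_{t+1} \mid \mathcal F_t) \ge 2\delta, \qquad
    \E(\Delta_{t+1}^2 \mid \mathcal F_t) \le C.
  \end{align*}
  Then $A_\infty = \bigcap_t A_t$ has probability at least $1 - C'/x$, where $C'$
  depends only on $(C, \delta)$. Almost surely on $A_\infty$ we have $x_t =
  \sum_{j \le t} \E(\Delta_j \mid \mathcal F_{j-1}) + o(t)$.
\end{lemma}

\begin{proof}
  The martingale $\mathcal M_t = \sum_{j \le t} 1_{A_{j-1}} \{\Delta_j -
  \E(\Delta_j \mid \mathcal F_{j-1})\}$ has increments of variance at most $C$.
  Hence $\mathcal M_t / t \to 0$ almost surely, which gives the last claim. For
  positive increasing $d_t$, the inequality of \citet{chow} states that
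  $\Pr(\sup_t |\mathcal M_t| / d_t \ge 1) \le \sum_t \E(\mathcal M_t - \mathcal
  M_{t-1})^2 / d_t^2$. With $d_t = x/2 + \delta t$, this is at most $2C / (\delta
  x)$. If $A_{t-1}$ occurs and $A_t$ does not, then either $E_t$ occurs or $x +
  2\delta t + \mathcal M_t \le x_t < d_t$, and the latter forces $\mathcal M_t <
  -d_t$. Finally, $\sum_t \Pr(A_{t-1} \cap E_t) \le C \sum_{t \ge 0} e^{-x/2 -
  \delta t}$.
\end{proof}

We will combine this with a \emph{restart argument}. Suppose that $x_t$ is a
function of a Markov chain and that $\limsup x_t = \infty$ almost surely. If a
shift-invariant event has probability tending to one as $x_0 \to \infty$, then it
has probability one from every state. This follows from the strong Markov
property at the first time $x_t$ exceeds a high level.

\subsection{Collapse Under Nonparametric Priors}

Let $B_\epsilon$ be the Euclidean ball of radius $\epsilon$ about $r^*$, and let
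$z = r - r^*$.

\begin{lemma}
  \label{lem:local}
  Assume Condition I. Let $\Pi$ range over a family of probability measures, with
  associated numbers $f_\Pi$ bounded away from $0$ and $\infty$, such that
  \begin{align}
    \label{eq:lebesgue}
    \sup_\Pi |\Pi - f_\Pi \Leb|(B_\epsilon) = o(\epsilon^N)
    \qquad \text{as } \epsilon \to 0.
  \end{align}
  Take one BBQ step from $\phi$ with $b = 0$. Let $E = \{\|z\| > \phi^{1/4}\}$
  and $\Delta = \log(\phi / \phi') 1_{E^c}$. Then, uniformly in $\Pi$ as $\phi
  \to 0$,
  \begin{align*}
    \sZ(\phi) \ge c \phi^{N/2}, \qquad \Pr(E) = o(\phi), \qquad
    \E\Delta \to \gamma_N, \qquad \E\Delta^2 = O(1).
  \end{align*}
\end{lemma}

\begin{proof}
  Put $k_i = \omega_i / \{g'(Y_i)^2 V(Y_i)\}$. As $z \to 0$ we have $Z_i^2 = k_i
  z_i^2 \{1 + o(1)\}$ and $L = \frac12 \sum_i k_i z_i^2 \{1 + o(1)\}$. Each
  summand of $L$ is monotone on either side of $z_i = 0$, so $L \ge c
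  \min(\|z\|^2, 1)$ everywhere.

  Let $\sigma$ be the restriction of $|\Pi - f_\Pi \Leb|$ to $B_1$. Both
  $\sigma(B_\epsilon)$ and $\Pi(B_\epsilon)$ are at most $C\epsilon^N$ for every
  $\epsilon > 0$. By \eqref{eq:lebesgue} and dominated convergence,
  \begin{align*}
    \int e^{-c\|z\|^2/\phi} \ d\sigma
    = \int_0^\infty e^{-u} \, \sigma\big(B_{\sqrt{\phi u / c}}\big) \ du
    = o(\phi^{N/2}).
  \end{align*}
  The same formula bounds the integral against $\Pi$ by $C\phi^{N/2}$. The
  complement of $B_1$ contributes at most $e^{-c/\phi}$ to $\sZ(\phi)$. Thus
  $e^{-L/\phi} \, \Pi$ is within $o(\phi^{N/2})$ of $f_\Pi e^{-L/\phi} 1_{B_1}
  \Leb$ in total variation. Rescaling the latter measure shows that $\sZ(\phi)
  \sim f_\Pi \prod_i (2\pi\phi / k_i)^{1/2}$ and that $(z_i
  \sqrt{k_i/\phi})_{i \le N}$ converges to a standard normal vector. Hence
  $\phi'/\phi$ converges in distribution to $\sum_i p_i \zeta_i^2$. Also $\Pr(E)
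  \le e^{-c/\sqrt\phi} / \sZ(\phi) = o(\phi)$.

  On $E^c$, \eqref{eq:xi} gives $|\Delta| \le |\log(\|z\|^2/\phi)| + \xi + C$.
  The bounds above give
  \begin{align*}
    \Pr(\|z\|^2 \le u\phi) \le C u^{N/2}
    \qquad \text{and} \qquad
    \Pr(u\phi < \|z\|^2 \le 1) \le C e^{-cu/2}.
  \end{align*}
  Therefore $\E\Delta^2$ is bounded, and $\E\Delta \to \gamma_N$ by uniform
  integrability. The argument applies along any sequence of pairs $(\Pi, \phi)$
  with $\phi \to 0$, which gives the uniformity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
  Let $f$ be the density of the absolutely continuous part of $\Pi$. Almost every
  point is a Lebesgue point of $f$ at which $f$ is positive and the singular part
  has derivative zero \citep[Chapter 7]{rudin}. So \eqref{eq:lebesgue} holds with
  $f_\Pi = f(r^*)$ for almost every $r^*$, and hence for almost every $\bY$. It
  holds for every $r^*$ if $\Pi$ has a continuous positive density.

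  Put $x_t = -\log \phi_t$. By Lemma~\ref{lem:local}, Lemma~\ref{lem:escape}
  applies with $\delta = \gamma_N / 4$ once $x_0$ is large. Therefore
  $\Pr(x_t / t \to \gamma_N) \to 1$ as $x_0 \to \infty$. Since $\Pi$ charges
  every neighborhood of $r^*$ and $\phi' \le S$, we have $K(u, (0,u)) > 0$ for
  each $u > 0$. By \eqref{eq:minor}, $K(\phi, (0,u))$ is then bounded below over
  $\phi \ge u$. Hence $\limsup x_t = \infty$ almost surely, and the restart
  argument finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:backfit}]
  We construct a set of states from which the collapse is likely, and then show
  that this set can be reached from anywhere.

  Let $u_j \in \Reals^N$ hold the values of tree $j$ at the design points, so
  that $r = \sum_j u_j$. Since $T \ge 2$, we can choose vectors $u_j^*$ summing
  to $r^*$ such that any two coordinates of each $u_j^*$ differ by at least $2T$.
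  Call a forest \emph{good} if every tree is separating and $\|u_j - u_j^*\| \le
  1$ for all $j$.

  \medskip\noindent\textbf{One tree:}
  Consider updating tree $j$ of a good forest when $\phi$ is small. If the tree
  is separating, the conditional prior of $r$ is a product of $N$ leaf densities
  shifted by $\sum_{k \ne j} u_k$. The shifts lie in a compact set, so these
  priors satisfy the hypotheses of Lemma~\ref{lem:local}. In particular, the
  integrated quasi-likelihood is at least $c\phi^{N/2}$.

  Any two coordinates of $r^* - \sum_{k \ne j} u_k$ differ by at least $2$. A
  non-separating tree therefore has $\|z\| \ge 1$ for all leaf values, and its
  integrated quasi-likelihood is at most $e^{-c/\phi}$. A Metropolis-Hastings
  transition probability is at most the ratio of the target probabilities, and
  there are finitely many trees. So the chance of moving to a non-separating tree
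  is at most $C \phi^{-N/2} e^{-c/\phi}$. Call the update \emph{exceptional} if
  it produces a non-separating tree or gives $\|z\| > \phi^{1/4}$. By
  Lemma~\ref{lem:local}, this has probability $o(\phi)$.

  \medskip\noindent\textbf{One sweep:}
  Suppose that a sweep starts with all trees separating and with
  \begin{align}
    \label{eq:safe}
    \max_j \|u_j - u_j^*\| \le 1/2, \qquad \|z\| \le 1/4, \qquad
    \phi^{1/4} \le 1/4.
  \end{align}
  An update changes $u_j$ by the difference between the new and old values of
  $z$. The forest therefore remains good during the sweep until an exceptional
  update occurs, and the event $E$ that one occurs has probability $o(\phi)$.
  Given the first $T - 1$ updates, none of them exceptional, and a separating
  last tree, the pair $(r, \phi')$ is distributed as in Lemma~\ref{lem:local}.
  Hence $\Delta = \log(\phi/\phi') 1_{E^c}$ satisfies $\E\Delta \to \gamma_N$ and
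  $\E\Delta^2 = O(1)$, uniformly over \eqref{eq:safe} as $\phi \to 0$.

  \medskip\noindent\textbf{All sweeps:}
  Let $U_\epsilon$ be the set of states with all trees separating, $\max_j \|u_j
  - u_j^*\| \le \epsilon$, and $\phi \le \epsilon$. Start in $U_\epsilon$, and
  define $A_t$ as in Lemma~\ref{lem:escape} with $x_t = -\log\phi_t$ and $\delta
  = \gamma_N/4$. On $A_t$, each $u_j$ has moved by at most
  \begin{align*}
    T\epsilon + 2 \sum_{k < t} \phi_k^{1/4}
    \le T\epsilon + 2 \epsilon^{1/8} \sum_{k \ge 0} e^{-\delta k / 4}.
  \end{align*}
  For small $\epsilon$, it follows that \eqref{eq:safe} holds on $A_t$ for every
  $t$. Lemma~\ref{lem:escape} then shows that $x_t / t \to \gamma_N$ with
  probability at least $1/2$ from every state of $U_\epsilon$.

  Since $Q$ is irreducible and aperiodic on a finite set, some power $Q^k$ is
  strictly positive. Every proposal has positive acceptance probability. So from
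  any state, all trees are separating after sweep $k$ with positive probability.
  In that sweep each $u_j$ is drawn from a positive density on $\Reals^N$, and
  afterwards $\phi \le S(r)$, which tends to zero as the $u_j$'s approach the
  $u_j^*$'s. Thus $U_\epsilon$ is reached with positive probability.
\end{proof}

\subsection{Classification Under a Flat Prior}

We now prove Theorem~\ref{thm:flat}, regarding $L$ and $S$ as functions of
$\beta$. In each model of Condition U the function $L$ is convex, so
integrability of $e^{-L}$ implies
\begin{align}
  \label{eq:coercive}
  L(\beta) \ge c\|\beta\| - C.
\end{align}
Some $Y_i$ is positive, since otherwise $L$ would stay bounded as the intercept
tends to $-\infty$. In the same limit $S \to \infty$, so $S$ is unbounded. Define
\begin{align*}
  m(\beta) = \min_{i : Y_i > 0} X_i^\top\beta
  \qquad \text{and} \qquad
  M(\beta) = \max_i X_i^\top\beta.
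\end{align*}
Since $m \le M$, the continuous and positively homogeneous function $\max(-m, M)$
is nonnegative. If it vanished at some $\beta \ne 0$, then $L$ would be bounded
on the ray through $\beta$, contradicting \eqref{eq:coercive}. Hence
\begin{align}
  \label{eq:gauge}
  \max\{-m(\beta), M(\beta)\} \ge c\|\beta\|.
\end{align}

\begin{lemma}
  \label{lem:small}
  Under Condition U, for each $v > 0$ there is a compact interval $D \subset
  (0,\infty)$ with $K(\phi, D) \ge 1/2$ for all $\phi \le v$. The set $(0, v]$ is
  small, and $\limsup \phi_t = \infty$ almost surely.
\end{lemma}

\begin{proof}
  The law of $L$ under $\Pit(\cdot \mid \phi)$ has a monotone likelihood ratio,
  so it is stochastically increasing in $\phi$. By \eqref{eq:coercive}, the laws
  of $\beta$ for $\phi \le v$ are tight. Since $S$ is continuous and bounded away
  from zero, \eqref{eq:xi} gives the interval $D$. By \eqref{eq:minor},
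  $K^2(\phi, \cdot) \ge c K(\min D, \cdot)$ for $\phi \le v$. The measure on the
  right charges $(v, \infty)$ because $S$ is unbounded. So the chain leaves
  $(0,v]$ almost surely, for every $v$.
\end{proof}

\begin{proof}[Proof of parts (i) and (v)]
  Let $\phi \ge 1$. In each of these three models, $L \le C(1 + \|\beta\|)$ on a
  cone with nonempty interior. The cone is $\Reals^P$ for the binomial model,
  $\{M \le 0\}$ for the Poisson model, and $\{m \ge 0\}$ for the gamma model. It
  contributes at least $c\phi^P$ to $\sZ(\phi)$, while \eqref{eq:coercive} gives
  $\sZ(\phi) \le C\phi^P$.

  For the gamma model, $S = \sum_i \omega_i (Y_i e^{-r_i} - 1)^2$ is bounded on
  the cone, and the cone has probability at least $c$. With \eqref{eq:xi}, and
  Lemma~\ref{lem:small} for $\phi \le 1$, we obtain $\inf_\phi K(\phi, (0,v]) >
  0$ for some $v$. Since $(0,v]$ is small, so is the whole space. This proves
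  (v).

  For the other two models, we claim that for large $\phi$
  \begin{align}
    \label{eq:tower}
    \Pr(\log S \ge c\phi^{3/4}) \ge 1 - C\phi^{-1/4}.
  \end{align}
  The lower bound on $\sZ(\phi)$ gives $\Pr(\|\beta\| \le \phi^{3/4}) \le
  C\phi^{-P/4}$. In the binomial model, $L$ is a weighted sum of Kullback-Leibler
  divergences, and Jensen's inequality gives $L \le \sum_i \omega_i \log(1 +
  Z_i^2 / \omega_i)$. Now \eqref{eq:tower} follows from \eqref{eq:coercive}. In
  the Poisson model, consider the set where $\|\beta\| > \phi^{3/4}$ and $M \ge
  c\|\beta\|$. There $L$ is exponentially large in $\|\beta\|$, so $L/\phi \ge
  \|\beta\|$ and the set has probability at most $C\phi^{-P}$. On the rest of
  $\{\|\beta\| > \phi^{3/4}\}$, \eqref{eq:gauge} gives $-m \ge c\phi^{3/4}$, and
  then $S \ge ce^{-m}$. This proves \eqref{eq:tower}.

  By \eqref{eq:xi} and \eqref{eq:tower}, $\Pr(\phi' < e^{\sqrt\phi}) \le
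  C\phi^{-1/4}$. Since $e^{\sqrt\phi} \ge 2\phi$ for large $\phi$, the
  probability that the inequality $\phi_{t+1} \ge \exp(\sqrt{\phi_t})$ ever fails
  is at most $C \sum_t (2^t \phi_0)^{-1/4}$ when $\phi_0$ is large. This tends to
  zero as $\phi_0 \to \infty$. Lemma~\ref{lem:small} and the restart argument
  give (i).
\end{proof}

For the rest of this subsection let $1 < \kappa < 2$, and put $A = \kappa - 1$
and $B = 2 - \kappa$, so that $A + B = 1$. Define
\begin{align*}
  \rho = \max(-Am, BM), \qquad h = \max(-\kappa m, BM), \qquad
  \sC = \{\beta : \rho(\beta) \le 1\}.
\end{align*}
Then $0 \le \rho \le h \le \kappa\rho/A$, and by \eqref{eq:gauge} the set $\sC$
is a bounded neighborhood of the origin. Let $U$ be uniform on $\sC$ and let $H =
h(U)$.

\begin{lemma}
  \label{lem:volume}
  For $0 < v \le 1$ we have $\Pr(H \le \kappa v / A) = \{\min(2v, A + Bv)\}^P$.
  Consequently $\E \log H = \lambda(\kappa, P)$.
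\end{lemma}

\begin{proof}
  Choose $\beta_1$ with $\bX\beta_1 = (1, \ldots, 1)^\top$. Translation by $s_1
  \beta_1$ maps $\{m \ge -s_1, M \le s_2\}$ onto $\{m \ge 0, M \le s_1 + s_2\}$.
  By homogeneity, the volume of this set is a constant multiple of $(s_1 +
  s_2)^P$. The set $\sC$ corresponds to $s_1 = 1/A$ and $s_2 = 1/B$, whose sum is
  $1/(AB)$. The set $\sC \cap \{h \le \kappa v / A\}$ corresponds to $s_1 = v/A$
  and $s_2 = \min(1, \kappa v / A)/B$. The ratio of the volumes is $\{Bv +
  \min(A, \kappa v)\}^P$, which is the stated formula because $B + \kappa = 2$.
  Finally, $\E \log(AH/\kappa) = -\int_0^1 \Pr(AH/\kappa \le v) \, dv / v$ and $A
  + Bv = 1 - B(1-v)$.
\end{proof}

\begin{lemma}
  \label{lem:walk}
  Let $x = \log \max(\log\phi, 1)$, and let $\Delta$ be the change in $x$ over
  one step from $\phi$. Then $\sup_{\phi > 0} \E e^{|\Delta|/2} < \infty$, and as
  $x \to \infty$,
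  \begin{align*}
    \E\Delta = \lambda(\kappa, P) + O(e^{-x/16})
    \qquad \text{and} \qquad
    \E\Delta^2 \to \E(\log H)^2 > 0.
  \end{align*}
\end{lemma}

\begin{proof}
  \textbf{The draw of $\beta$:} Up to an additive constant, $L$ equals
  \begin{align*}
    L^+ = \sum_i \omega_i \left(\frac{Y_i e^{-A r_i}}{A}
      + \frac{e^{B r_i}}{B}\right),
    \qquad \text{and} \qquad c e^\rho \le L^+ \le C e^\rho.
  \end{align*}
  For $\ell = \log\phi \ge 1$ it follows that
  \begin{align*}
    \big|e^{-L^+/\phi} - 1(\rho \le \ell)\big| \le C e^{-|\rho - \ell|}.
  \end{align*}
  The set $\{\rho \le u\}$ has volume $u^P \Leb(\sC)$, so the right side
  integrates to $O(\ell^{P-1})$. Hence the law of $\beta/\ell$ is within
  $O(1/\ell)$ of the law of $U$ in total variation. Also $e^{-L^+/\phi} \ge c$ on
  $\{\rho \le \ell\}$, so the normalizing constant is at least $c\ell^P$. The
  density of $\beta/\ell$ is thus at most $Ce^{-\rho}$ for all $\ell \ge 1$.

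  \medskip\noindent\textbf{The draw of $\phi'$:}
  We have $Z_i^2 \le \omega_i (Y_i^2 e^{-\kappa r_i} + e^{B r_i})$, so $S \le
  Ce^h$. When $h$ is large, the observation attaining it has $\mu_i \le Y_i/2$ or
  $\mu_i \ge 2Y_i$, and its term alone is at least $ce^h$. When $h$ is bounded,
  $S \ge ce^h$ follows from $\inf S > 0$. By \eqref{eq:xi},
  \begin{align*}
    \log\phi' = h(\beta) + \eta \qquad \text{where} \qquad |\eta| \le C + \xi.
  \end{align*}

  \noindent\textbf{Exponential moments:}
  For $\ell \ge 1$ we have $e^\Delta = \max(h + \eta, 1)/\ell$. The elementary
  bounds $h/(1 + |\eta|) \le \max(h + \eta, 1) \le (1 + h)(1 + |\eta|)$ give
  \begin{align*}
    e^{|\Delta|} \le 2 (1 + |\eta|) \max(h/\ell, \ \ell/h).
  \end{align*}
  The square root of the right side has bounded expectation, because $\xi$ is
  independent of $\beta$ and $\int (\rho^{1/2} + \rho^{-1/2}) e^{-\rho} \, d\beta
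  < \infty$. For $\phi < e$ we have $1 \le e^\Delta \le C(1 + L)(1 + \xi)$, and
  the mean of $L$ is at most its finite value at $\phi = e$.

  \medskip\noindent\textbf{Limiting moments:}
  Couple $\beta$ and $U$ so that $\beta = \ell U$ with probability $1 -
  O(1/\ell)$. Outside an event of probability $O(\ell^{-1/4})$, we have this
  equality together with $H \ge \ell^{-1/4}$ and $|\eta| \le \ell^{1/4}$. In that
  case $\Delta = \log(H + \eta/\ell) = \log H + O(\ell^{-1/2})$. Both $\Delta$
  and $\log H$ have bounded fourth moments, so the Cauchy-Schwarz inequality
  gives $\E(\Delta - \log H)^2 = O(\ell^{-1/8})$. The claims follow from
  Lemma~\ref{lem:volume} and $\ell = e^x$.
\end{proof}

\begin{proof}[Proof of the remaining parts of Theorem~\ref{thm:flat}]
  \textbf{The critical power:} The minimum in \eqref{eq:lambda} is nondecreasing
  in $\kappa$, and lies in $(0,1)$ for $0 < v < 1$ and $\kappa < 2$. The integral
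  is at most $2$. Hence $\lambda$ is continuous and strictly decreasing in
  $\kappa$, is strictly increasing in $P$, and tends to $\infty$ as $\kappa
  \downarrow 1$. Since $\lambda(2, P) = -1/P$, the zero $\kappa_P$ exists, is
  unique, and increases with $P$. Splitting the integral at $v = A/\kappa$ gives
  \begin{align*}
    \lambda(\kappa, P) = \int_{A/\kappa}^1 \big[1 - \{1 - B(1-v)\}^P\big]
    \frac{dv}{v} - \frac{(1 - B/\kappa)^P}{P}.
  \end{align*}
  For $B = u/P^2$ with $u > 0$ fixed, this yields $P\lambda \to u(\log 2 - 1/2) -
  1$. The asymptotic formula for $\kappa_P$ follows by monotonicity.

  \medskip\noindent\textbf{Part (ii):} Here $\lambda > 0$. By
  Lemma~\ref{lem:walk}, Lemma~\ref{lem:escape} applies for large $x_0$ with
  $\delta = \lambda/4$ and no exceptional events. Lemma~\ref{lem:small} and the
  restart argument give $x_t/t \to \lambda$ almost surely.

  \medskip\noindent\textbf{Part (iv):} Here $\lambda < 0$. By
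  Lemma~\ref{lem:walk}, $\E e^{\theta\Delta} \le 1 + \theta \E\Delta + C\theta^2$
  for $0 < \theta \le 1/4$. For a small fixed $\theta$ this is at most $1 - c$
  when $x$ is large, and it is bounded for all $x$. So $W = e^{\theta x}$
  satisfies the geometric drift condition, with a small set of the form $(0,v]$.

  \medskip\noindent\textbf{Part (iii):} Here $\lambda = 0$. Apply Taylor's
  theorem on $\{|\Delta| \le x/2\}$, and the exponential moment bound on the
  complement, to get
  \begin{align}
    \label{eq:sqrt}
    \E\sqrt{x + \Delta} - \sqrt x
    = \frac{\E\Delta}{2x^{1/2}} - \frac{\E\Delta^2}{8x^{3/2}} + O(x^{-5/2})
    \le -c x^{-3/2}
  \end{align}
  for all $x$ above some level $x^\dagger$. The process $\sqrt{x_t}$, stopped
  when $x_t \le x^\dagger$, is a nonnegative supermartingale and so converges. As
  $\limsup x_t = \infty$, the stopping time must be finite almost surely. The set
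  $\{x \le x^\dagger\}$ is small, so the chain is Harris recurrent.

  Next let $f = \max(x - \sqrt x - d, 0)$ for a large constant $d$. Clearly $Kf -
  f \ge 0$ where $f = 0$. Since $\E\Delta$ is exponentially small,
  \eqref{eq:sqrt} shows that $Kf - f > 0$ where $f > 0$. Suppose that $\nu$ is
  stationary. Under $\nu$, the one-step increment of $\min(f, j)$ has mean zero
  for every $j$. It is dominated by the integrable variable $|\Delta|$, because
  $f$ is $1$-Lipschitz in $x$. Letting $j \to \infty$ gives $\int (Kf - f) \,
  d\nu = 0$, so $\nu(f > 0) = 0$. This is impossible, since $\nu$ is equivalent
  to $K(1, \cdot)$, which has unbounded support.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:vague}]
  Let $K_k$ be the kernel for the $k$th prior, and let $\nu_k$ be its stationary
  distribution, which exists by Proposition~\ref{prop:proper}. By dominated
  convergence, $K_k(\phi, \cdot) \to K(\phi, \cdot)$ in total variation uniformly
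  on compact subsets of $(0,\infty)$, and $K(\phi, \cdot)$ is continuous in
  $\phi$ in total variation.

  Let $\nu$ be a vague subsequential limit of the $\nu_k$'s on $(0,\infty)$. Take
  continuous compactly supported functions $f \ge 0$ and $0 \le \psi \le 1$.
  Passing to the limit in $\int f \, d\nu_k \ge \int \psi \, K_k f \, d\nu_k$,
  and then letting $\psi \uparrow 1$, gives $\nu \ge \nu K$. The two measures
  have the same finite mass, so $\nu = \nu K$. Theorem~\ref{thm:flat} now forces
  $\nu = 0$. By \eqref{eq:xi} and $\inf S > 0$, we have $\sup_k \nu_k((0,u]) \to
  0$ as $u \to 0$. Therefore $\nu_k((0,v]) \to 0$ for every $v$.

  For a bounded set $D$ and $\phi \ge v$, the conditional probability that $\beta
  \in D$ is at most $\Leb(D) / \int w_k e^{-L/v} \, d\beta$. This tends to
  $\Leb(D)/\sZ(v)$ as $k \to \infty$, and $\sZ(v) \to \infty$ as $v \to \infty$.
\end{proof}

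\subsection{Time to Explosion}

\begin{proof}[Proof of Theorem~\ref{thm:rare}]
  Fix $0 < \epsilon < \min(\phi_*, 1/2)$ and let $N$ be large. Constants may
  depend on $\epsilon$ but not on $N$. Given $\phi$, the two group means are
  independent gamma variables, each with shape equal to the group total divided
  by $\phi$ and rate equal to the group size divided by $\phi$. Write $\phi' =
  R_1 + R_2$, where $R_1$ collects the terms from the rare group and $R_2$
  collects the rest, including the term in $b$.

  \medskip\noindent\textbf{The large group:} Uniformly over $\phi \le \sqrt N$,
  \begin{align}
    \label{eq:bulk}
    \Pr(|R_2 - \phi_*| > \epsilon/2) \le Ce^{-c\sqrt N}.
  \end{align}
  Indeed, the mean of this group has shape at least $c\sqrt N$, so it lies in any
  fixed neighborhood of $\mu_*$ outside an event of this probability. For a small
  enough neighborhood, the group's sum of $Z_i^2/N$ is within $\epsilon/4$ of
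  $\phi_*$, and each of its $Z_i^2$ is at most $C\sqrt N$. For PLP,
  \eqref{eq:bulk} now follows from concentration of $2G/N$ at one. For BBQ, write
  $p_i = e_i / \sum_j e_j$ with iid standard exponential $e_i$'s, and apply
  Bernstein's inequality to $\sum_i e_i Z_i^2$ and $\sum_j e_j$.

  \medskip\noindent\textbf{The rare group:} Its mean is $\phi J/n$, where $J \sim
  \Gam(k, 1)$ and $k = s/\phi$. With $q$ the sum of its squared outcomes, its
  Pearson statistic is $S_1 = qn/(\phi J) - 2s + \phi J$. For $u > 0$,
  \begin{align}
    \label{eq:gamma}
    \frac{e^{-u} u^k}{\Gamma(1 + k)} \le \Pr(J \le u)
    \le \frac{u^k}{\Gamma(1 + k)}.
  \end{align}
  We have $W_- S_1 \le R_1 \le W_+ S_1$, where $W_\pm = 1/(2G)$ for PLP, and
  $W_-$ and $W_+$ are the smallest and largest $p_i$ in the rare group for BBQ.
  In both cases $W_\pm$ are independent of $J$, with $\Pr(W_- \le u) \le CNu$ and
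  $\Pr(W_+ > N^{\epsilon - 1}) \le Ce^{-cN^\epsilon}$.

  \medskip\noindent\textbf{Lower bound:} Let $I = [\phi_* - \epsilon, \phi_* +
  \epsilon]$ and $\phi \in I$. If $R_1 > \epsilon/2$, then $W_+ > N^{\epsilon -
  1}$, or $J \le CN^{\epsilon - 1}$, or $J \ge cN^{1 - \epsilon}$. By
  \eqref{eq:bulk} and \eqref{eq:gamma},
  \begin{align*}
    K(\phi, I^c) \le CN^{-\alpha_-}
    \qquad \text{where} \qquad
    \alpha_- = \frac{(1 - \epsilon) s}{\phi_* + \epsilon}.
  \end{align*}
  The same argument at the fixed starting point gives $\Pr(\phi_1 \in I) \to 1$.
  Hence $\Pr(\tau_N \le N^{\alpha_- - \epsilon}) \to 0$.

  \medskip\noindent\textbf{Upper bound:} Let $\phi_* - \epsilon \le \phi \le
  N^\epsilon$. If $J \le N^{-1 - 4\epsilon}$ and $W_- \ge N^{-1 - \epsilon}$,
  then $R_1 \ge cN^{2\epsilon} > N^\epsilon$. By \eqref{eq:gamma},
  \begin{align*}
    K(\phi, (N^\epsilon, \infty)) \ge cN^{-\alpha_+}
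    \qquad \text{where} \qquad
    \alpha_+ = \frac{(1 + 4\epsilon) s}{\phi_* - \epsilon}.
  \end{align*}
  By \eqref{eq:bulk}, a step from this range falls below $\phi_* - \epsilon$ with
  probability at most $Ce^{-c\sqrt N}$. So the chain exceeds $N^\epsilon$ by time
  $N^{\alpha_+ + \epsilon}$ with probability tending to one.

  \medskip\noindent\textbf{No return:} Let $\phi > N^\epsilon$. Then $k \le 1$,
  so $\Gamma(1 + k) \le 1$, and \eqref{eq:gamma} gives $\Pr(J > e^{-3\sqrt\phi})
  \le e^{-3\sqrt\phi} + 3s/\sqrt\phi$. Also $\Pr(W_- \le e^{-\sqrt\phi}) \le
  C\phi^{1/\epsilon} e^{-\sqrt\phi}$. Outside these two events $R_1 \ge
  e^{\sqrt\phi}$, so $\Pr(\phi' < e^{\sqrt\phi}) \le C/\sqrt\phi$. Sum this bound
  as in the proof of Theorem~\ref{thm:flat}(i). Once the chain exceeds
  $N^\epsilon$, it satisfies $\phi_{t+1} \ge \exp(\sqrt{\phi_t})$ forever with
  probability $1 - O(N^{-\epsilon/2})$, and in particular it exceeds $N$ within
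  one step. Since $\alpha_\pm \to s/\phi_*$ as $\epsilon \to 0$, the theorem
  follows.
\end{proof}

\end{document}
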